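# A Sharp Noise Threshold for the Stability of Wide Neural Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative noise is used to make Neural Stochastic Differential Equations (Neural SDEs) robust to distribution shift and missing data. The justification is a classical criterion: noise of variance $\sigma^2>2L$ synchronizes every $L$-Lipschitz drift, at rate $\sigma^2/2-L$. This criterion concerns a single Brownian motion, whereas the models are implemented with diagonal noise, one Brownian motion per latent coordinate. We determine what diagonal noise does when the width $d$ is large, and find that its effect has the opposite sign. For fixed $\sigma^2>2L$, every densely connected linear or bias-free ReLU network diverges almost surely, at rate at least $\sigma^2/2-L-o(1)$. Stability for all $L$-Lipschitz drifts returns at the sharp threshold
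$$\sigma_c^2=(1+o(1))\,L\sqrt d\,\log\log d .$$
Above it, we prove robustness to perturbations of the entire controlled path, uniformly in time. For each dense weight matrix whose columns have $\ell^1$ norm $(1+o(1))K$, the threshold is $(1+o(1))K\log\log d$, whatever the signs of its entries. This includes Gaussian initialization.

## 1 Introduction

Neural differential equations process irregular time series by letting a controlled path drive a latent state (Kidger et al., 2020). Neural SDEs add a diffusion term, and a basic design question is whether this term stabilizes the latent dynamics. Liu et al. (2019) observed that the diffusion $\sigma z\,dW$ makes two solutions approach each other exponentially once $\sigma^2>2L$, where $L$ is the Lipschitz constant of the drift. Oh, Lim and Kim (2024) made this Linear Noise SDE one of their three stable classes. They stated a robustness theorem under the same condition and reported strong results with missing data.

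The argument behind this condition uses one Brownian motion shared by all coordinates. The implementation uses diagonal noise (Oh et al., 2024, Appendix D.2), a standard choice for scalable solvers (Li et al., 2020). Each coordinate, taken alone, contracts at the same rate under either noise. To our knowledge, it has not been determined whether diagonal noise stabilizes a wide network, or how much of it is needed.

This study answers both questions. Firstly, we compute the almost sure growth rate of wide dense networks up to an error $L+o(\sigma^2)$. At moderate noise levels, the noise contributes $+\sigma^2/2$ rather than $-\sigma^2/2$. Secondly, we show that dense linear networks stay unstable until $\sigma^2$ reaches their smallest column $\ell^1$ norm times $\log\log d$. The instability also appears in the output laws of dissipative `tanh` networks. Lastly, we prove a matching robustness theorem for all Lipschitz drifts, which allows the controlled path to be perturbed at every time. The weights are deterministic in all three results.

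## 2 Related Work & Preliminaries

**Notations.** We write $|\cdot|_r$ for the $\ell^r$ norm, $|\cdot|=|\cdot|_2$, and $e_1,\dots,e_d$ for the standard basis. The process $W$ is a $d$-dimensional Brownian motion in a filtration $(\mathcal F_t)$, and all equations are in the Itô sense. The law of $Y$ is $\mathcal L(Y)$, and $\mathcal W_1$ is the Wasserstein distance. Positive and negative parts are $x_+$ and $x_-$.

### 2.1 Stability under multiplicative noise

**Stabilization by noise.** Arnold et al. (1983), Mao (1994) and Appleby et al. (2008) design noises that stabilize or destabilize a given equation. In our problem the noise is prescribed, and the issue is the dependence on dimension.

**Noisy networks.** The closest statements are those of Liu et al. (2019), Lim et al. (2021, Theorem 3) and Oh et al. (2024, Theorem 3.6). Pretorius et al. (2018) show that multiplicative noise increases second moments in infinitely wide feedforward networks. Second moments do not decide almost sure stability, since scalar noise also increases them.

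**Random growth and directed polymers.** With nonnegative linear couplings, our equation is a parabolic Anderson model (Carmona and Molchanov, 1994) or the model of Bouchaud and Mézard (2000). For couplings $\varphi/d$, Bernard et al. (2025) predict a localization crossover at $\sigma^2\approx2\varphi\log d$. Comets et al. (2017) analyze products of positive random matrices, and Derrida et al. (1993) treat independent complex weights on trees. Neural networks differ from these models: their weights are signed, fixed in time, and of size $d^{-1/2}$.

We borrow three ideas from this literature. One is the freezing of sums of random exponentials (Derrida and Spohn, 1988; Ben Arous et al., 2005). Another is the use of fractional moments with coarse graining (Derrida et al., 2009). The third is that tails of order $1/x$ put a logarithm into a critical coupling (Abou-Chacra et al., 1973).

### 2.2 Limitations of the Lyapunov function criterion

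Let $\delta$ be the difference of two solutions and $u$ the difference of their drifts, so that $|u|\le L|\delta|$. If $\delta(0)\ne0$, then $\delta$ never vanishes, and Itô's formula gives
$$d\log|\delta|=\Big(\frac{\langle\delta,u\rangle}{|\delta|^2}+\frac{\sigma^2}2-\sigma^2Q\Big)dt+\sigma\sqrt Q\,d\widehat W \tag{1}$$
for a scalar Brownian motion $\widehat W$. Scalar noise has $Q=1$, which yields the classical criterion. Diagonal noise has $Q=|\delta|_4^4/|\delta|^4\in[1/d,1]$.

Noise tends to concentrate $\delta$ on a few coordinates, while a dense drift spreads it out. Equation (1) does not say which effect prevails. For a diagonal linear drift the noise contributes $-\sigma^2/2$ at every width, so the answer must depend on connectivity.

## 3 Methodology

### 3.1 The Linear Noise SDE with diagonal noise

Given a progressively measurable, locally bounded controlled path $X$, we consider
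$$dz(t)=\gamma(t,z(t),X(t))\,dt+\sigma\,\mathrm{diag}(z(t))\,dW(t),\qquad z(t)\in\mathbb R^d. \tag{2}$$

**Assumption 3.1.** The drift is measurable, $\gamma(\cdot,0,0)$ is locally bounded, and for constants $L>0$, $L_X$ and $K_+\le L\sqrt d$,
$$|\gamma(t,z,x)-\gamma(t,z',x')|\le L|z-z'|+L_X|x-x'|,$$
$$|\gamma(t,z,x)-\gamma(t,z',x)|_1\le K_+|z-z'|_1 .$$

The first inequality implies the second with $K_+=L\sqrt d$.

**Assumption 3.2** ($c$-dense network). The drift $\gamma=\gamma(z)$ is $L$-Lipschitz with $L>0$, satisfies $\gamma(sz)=s\gamma(z)$ for $s\ge0$, and
$$K_-:=\min_{j,\pm}|\gamma(\pm e_j)|_1\ge cL\sqrt d .$$

This says that each neuron acts on a positive fraction of the others. For $\gamma(z)=Az$, the constant $K_-$ is the smallest column $\ell^1$ norm of $A$, and we may take $K_+$ to be the largest.

### 3.2 Stochastic destabilization

**Theorem 3.3** (Growth rate). *For $c,\eta\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$, let Assumption 3.2 hold, and let $2L\le\sigma^2\le L\sqrt d\log d$. Put*
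$$\alpha=\frac{\log d}{\log(\sigma^2\sqrt d/L)} .$$
*For every $z(0)\neq0$, almost surely, all limit points of $t^{-1}\log|z(t)|$ as $t\to\infty$ lie within $L+\eta\sigma^2$ of $\sigma^2(\alpha-1)/2$.*

For fixed $\sigma$ and $L$ we have $\alpha\to2$. The state therefore grows at least at the rate $\sigma^2/2-L-o(1)$ at which scalar noise would make it decay. For $\sigma^2=Ld^{s}$ with $0<s\le1/2$, the growth rate is $\frac{\sigma^2}2\big(\frac{1-2s}{1+2s}+o(1)\big)$. Deciding its sign near $s=1/2$ requires a finer analysis.

**Theorem 3.4** (Instability up to the threshold). *For $c,\eta\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$, let $\gamma(z)=Az$ satisfy Assumption 3.2, and let*
$$(2+\eta)L\le\sigma^2\le(1-\eta)K_-\log\log d .$$
*Then $\liminf_{t\to\infty}t^{-1}\log|z(t)|>0$ almost surely, for every $z(0)\ne0$.*

**Corollary 3.5** (Failure of robustness in law). *Let $\gamma=\gamma(z)$ be Lipschitz with $\gamma(0)=0$. Suppose it is differentiable at $0$, and that its Jacobian $A$ and $\sigma$ satisfy the hypotheses of Theorem 3.4. Let $z^x$ be the solution started at $x$, and let $F(z)=\min(|z|,1)$. Then*
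$$\inf_{x\ne0}\ \limsup_{T\to\infty}\ \mathcal W_1\big(\mathcal L(F(z^x(T))),\mathcal L(F(z^0(T)))\big)>0 .$$

Appendix B proves these three statements.

### 3.3 Robustness under distribution shift

Let $z,\tilde z$ solve (2) with the same $W$ and with controlled paths $X,\tilde X$. For example, $\tilde X$ may be interpolated from data with missing values.

**Theorem 3.6** (Robustness above the threshold). *For $p,\eta\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$, let Assumption 3.1 hold, and let*
$$\sigma^2\ge(K_++\eta L\sqrt d)\log\log d .$$
*Put $\beta=\sigma^2/(\log d)^2$. There is $C_*=C_*(d,p,\eta,\sigma,L_X)$ such that for all $T\ge0$,*
$$\big(\mathbb E|z(T)-\tilde z(T)|^p\big)^{1/p}\le C_*\Big(e^{-\beta T}\mathbb E|z(0)-\tilde z(0)|+\int_0^Te^{-\beta(T-s)}\,\mathbb E|X(s)-\tilde X(s)|\,ds\Big).$$

Suppose that the expected errors on the right are all at most $\rho$. For a bounded Lipschitz readout, the two output laws are then within $O(\rho^p)$ in $\mathcal W_1$, uniformly in $T$.

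Define $\sigma_c^2(d,L)$ as the infimum of the numbers $s$ with the following property. Whenever $\sigma^2>s$ and the drift is $L$-Lipschitz in $z$, any two solutions with the same controlled path satisfy $|z(t)-\tilde z(t)|\to0$ almost surely.

**Corollary 3.7** (Sharp threshold). *As $d\to\infty$, $\ \sigma_c^2(d,L)=(1+o(1))L\sqrt d\log\log d$.*

Appendix C proves these two statements.

The intuition for the iterated logarithm is as follows, with $\sigma=1$. Spread a unit of $\ell^1$ mass over $d$ geometric Brownian motions. A few of them reach macroscopic size near time $2\log d$, within a window of length about $\sqrt{\log d}$. The total time spent at height $x$ has density $2/x^2$, and spikes higher than $1/\sqrt{\log d}$ rarely overlap. Their total area is about
$$\int_{1/\sqrt{\log d}}^1\frac{2\,dx}{x}=\log\log d .$$
Each unit of area passes through one column of $A$ and creates $K$ units of new spread-out mass. Spikes that do not overlap hardly cancel, so each generation multiplies the mass by $K\log\log d$.

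## 4 Standard Architectures

Let $\Xi,\Xi'$ be independent $d\times d$ matrices with i.i.d. $N(0,1/d)$ entries. By Gaussian concentration, with probability tending to one their operator norms are at most $3$ and all their columns have $\ell^1$ norm $(1+o(1))\sqrt{2d/\pi}$. The statements below hold with probability tending to one, for fixed $g,\eta>0$ and $m\ge0$.

**Linear state space models.** Take $\gamma=(-mI+g\Xi)z+BX(t)$ and $L=m+3g$. The difference of two solutions with the same input solves the linear equation. Distinct solutions therefore separate exponentially when
$$(2+\eta)L\le\sigma^2\le(1-\eta)\,g\sqrt{2d/\pi}\,\log\log d .$$
Theorem 3.6 applies once $\sigma^2\ge(1+\eta)g\sqrt{2d/\pi}\log\log d$.

**ReLU networks.** Take $\gamma(z)=\Xi'\,\mathrm{ReLU}(\Xi z)$ and $L=9$. Uniformly in $j$, $|\mathrm{ReLU}(\pm\Xi e_j)|\to1/\sqrt2$. Conditioning on $\Xi$ gives $K_-=(1+o(1))\sqrt{d/\pi}$, so Theorem 3.3 applies.

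**Dissipative `tanh` networks.** Take $\gamma(z)=-mz+\tanh(g\Xi z)$ with $m>3g$ and $L=m+3g$. Without noise the dynamics is a strict contraction. The drift satisfies the Lipschitz, growth and dissipativity assumptions of Oh et al. (2024). Yet Corollary 3.5 applies for every fixed $\sigma^2>2L$. Hence their Theorem 3.6(i) does not hold for diagonal noise.

Similarly, diagonal noise meets the Frobenius-norm hypothesis of Lim et al. (2021, Theorem 3), and the linear example shows that their upper bound does not hold for it. The scalar-noise statement of Liu et al. (2019) is unaffected.

## 5 Conclusion

Diagonal multiplicative noise destabilizes wide dense networks in the range where scalar noise stabilizes them. A guarantee based on the Lipschitz constant alone is available from $\sigma^2\sim L\sqrt d\log\log d$ onward, and no earlier. At moderate noise levels, pathwise stabilization can be recovered by sharing one Brownian motion across the coordinates.

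The results are asymptotic in $d$, and we make no numerical claim for the widths used in current benchmarks. The sharp instability bound concerns linear drifts and linearizations at the origin. A saturating network that its input keeps away from the origin may be stable with less noise.

## Appendix A. Background on geometric Brownian motion

After a time change we take $\sigma=1$, and we write
$$f=\gamma/\sigma^2,\quad \ell=L/\sigma^2,\quad \kappa_\pm=K_\pm/\sigma^2,\quad b=\ell\sqrt d,\quad D=\log d,\quad \Lambda=\log D .$$
Constants $C$ depend only on $c,\eta,p$. The width $d$ is large in terms of these parameters, and every $o(1)$ is uniform in the remaining data.

Let $G(s,t)$ be the diagonal matrix with entries $G_i(s,t)=e^{W_i(t)-W_i(s)-(t-s)/2}$. Then $\mathbb EG_i(s,t)^r=e^{r(r-1)(t-s)/2}$. A solution of $d\delta=u\,dt+\mathrm{diag}(\delta)\,dW$ satisfies
$$\delta(t)=G(0,t)\delta(0)+\int_0^tG(s,t)u(s)\,ds. \tag{3}$$

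**Lemma A.1.** *Let $|u|\le\ell|\delta|$, $\delta(0)=v\in\mathbb R^d$ and $r\in[1,2]$. Put $g_r=\ell d^{1/r-1/2}$ and $\|\cdot\|_r=(\mathbb E|\cdot|_r^r)^{1/r}$. Then*
$$\|\delta(t)\|_r\le e^{((r-1)/2+g_r)t}|v|_r,\qquad \|\delta(t)-G(0,t)v\|_r\le(e^{g_rt}-1)e^{(r-1)t/2}|v|_r .$$

*Proof.* We have $|u|_r\le g_r|\delta|_r$. By independence, $\|G(s,t)u(s)\|_r=e^{(r-1)(t-s)/2}\|u(s)\|_r$. Apply the Minkowski and Gronwall inequalities to (3). ∎

Set
$$w=\lceil\Lambda^2\sqrt D\rceil,\qquad\theta=\frac w{4D},\qquad\epsilon_d=e^{-\Lambda^4/8}.$$
For an integer $0\le H\le D^{2/3}$, call $v$ **$H$-flat** if $|v|_1\le1$ and $\sum_j|v_j|^{1+\theta}\le e^{\theta(H-D)}$. Hölder's inequality gives $\sum_j|v_j|^{1+\theta}\le|v|_1^{1-\theta}|v|^{2\theta}$, so
$$|v|_1\le1\ \text{ and }\ \sqrt d\,|v|\le e^w\quad\Longrightarrow\quad v\text{ is }2w\text{-flat}. \tag{4}$$
For $H$-flat $v$ we write
$$y(t)=G(0,t)v,\qquad t_0=2(D-H-w),\qquad t_1=2(D+w),\qquad J=[t_0,t_1].$$
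Note that $\mathbb E|y(t)|\le\mathbb E|y(t)|_1\le1$ for all $t$.

**Lemma A.2.** *Let $v$ be $H$-flat.*

*(i) For $t\le t_0$, $\ \mathbb E\sum_j|y_j(t)|^{1+\theta}\le\epsilon_d$. In particular $\mathbb E|y(t)|\le\sqrt{\epsilon_d}$.*

*(ii) For $t\ge t_1$, $\ \mathbb E|y(t)|_1^{1-\theta}\le\mathbb E\sum_j|y_j(t)|^{1-\theta}\le\epsilon_de^{-\theta(t-t_1)/4}$.*

*(iii) Let $0\le\psi(x)\le x\mathbf 1_{x\le h}$ and $\mathcal O(\psi)=\sum_j\int_0^\infty\psi(|y_j(t)|)\,dt$. Then*
$$\mathbb E\,\mathcal O(\psi)=2\sum_j\int_0^\infty\psi(x)\frac{\min(|v_j|,x)}{x^2}dx,\qquad\operatorname{Var}\mathcal O(\psi)\le4h\,\mathbb E\,\mathcal O(\psi).$$

*Proof.* In (i), the logarithm of the expectation is at most
$$\theta(H-D)+\theta(1+\theta)(D-H-w)\le-\theta w+\theta^2D.$$
In (ii), $\sum_j|v_j|^{1-\theta}\le d^\theta$, so at time $t_1$ the logarithm is at most
$$\theta D-\theta(1-\theta)(D+w)\le-\theta w+2\theta^2D.$$
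Both bounds are at most $-w^2/(8D)\le-\Lambda^4/8$. After $t_1$ the expectation in (ii) decays at rate $\theta(1-\theta)/2\ge\theta/4$.

For (iii), Brownian motion with drift $-1/2$ started at $s_0$ has Green density $2\min(1,e^{s_0-s})$ at $s$. This gives the mean. From any starting point, a single summand $\mathcal O_j$ has mean at most $2h$. The Markov property then gives $\mathbb E\mathcal O_j^2\le4h\,\mathbb E\mathcal O_j$, and the summands are independent. ∎

## Appendix B. Proofs for Section 3.2

Let Assumption 3.2 hold and let $\ell\le1/2$. Write $\kappa=\kappa_-\in[cb,b]$, $a=\ell/\sqrt d$ and $R(t)=|z(t)|$. By homogeneity we take $R(0)=1$.

### B.1 A large coordinate spreads over the network

Define
$$\varrho_i=\frac{z_i^2}{a^2+z_i^2},\qquad\varrho=\frac1d\sum_i\varrho_i\in[0,1].$$

**Lemma B.1.** *For $\varsigma>0$ there is $q=q(c,\varsigma)\in(0,1)$ such that, if $|z(0)|_\infty\ge\varsigma$, the event $\mathcal E=\{\int_0^1\varrho\,dt\ge q\}$ has probability at least $q$.*

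*Proof.* Choose $j$ with $|z_j(0)|\ge\varsigma$, and put $\bar e=\operatorname{sgn}(z_j(0))e_j$. Let $\mathbb E_\mu$ refer to the Girsanov measure under which $W_j$ has drift $\mu\ge1$ on $[0,1]$. Itô's formula gives $\mathbb E_\mu R(t)^2\le e^{(2\mu+2)t}$. By (3), the vector $z_{-j}=z-z_je_j$ satisfies $\mathbb E_\mu|z_{-j}(t)|\le C(1+e^{\mu t}/\mu)$ for $t\le1$.

Write $f_j(z_je_j)=\varpi(t)z_j$ with $|\varpi|\le\ell$. Then $|f_j(z)-\varpi z_j|\le\ell|z_{-j}|$. Put
$$\chi(t)=|z_j(0)|\,G_j(0,t)\exp\int_0^t\varpi(s)\,ds .$$
Apply variation of constants to $z_j$ and use $\mathbb E_\mu[G_j(s,t)\mid\mathcal F_s]=e^{\mu(t-s)}$. This gives, for $t\le1$,
$$\mathbb E_\mu\chi(t)\ge\varsigma e^{\mu t-1/2},\qquad\mathbb E_\mu|z(t)-\chi(t)\bar e|\le C(1+e^{\mu t}/\mu), \tag{5}$$
with an absolute constant $C$.

Let $\xi_i=\operatorname{sgn}f_i(\bar e)$. Density and the Lipschitz bound give
$$\langle\xi,f(z)\rangle\ge cb\chi-b|z-\chi\bar e| .$$
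Apply Itô's formula to $\sum_i\xi_ia\arctan(z_i/a)$, whose absolute value is at most $\pi b/2$. The second-order term is bounded by $da=b$, and the Girsanov term by $\mu b$. The remaining drift is
$$\sum_i\xi_if_i(z)(1-\varrho_i)\ge\langle\xi,f(z)\rangle-bR\sqrt\varrho .$$
Integrating, dividing by $b$ and using (5), we obtain
$$\mathbb E_\mu\int_0^1R\sqrt\varrho\,dt\ge c\varsigma e^{-1/2}\frac{e^\mu-1}\mu-C\Big(1+\frac{e^\mu}{\mu^2}\Big)-(\pi+1+\mu).$$
Fix $\mu=\mu(c,\varsigma)$ so that the right side is at least $1$. Two applications of Cauchy–Schwarz give
$$1\le e^{2\mu+2}\,\mathbb E_\mu\!\int_0^1\varrho\,dt\le e^{2\mu+2+\mu^2/2}\Big(\mathbb E\!\int_0^1\varrho\,dt\Big)^{1/2}.$$
Thus $\mathbb E\int_0^1\varrho\,dt\ge2q$ for some $q(c,\varsigma)>0$. The claim follows because $\varrho\le1$. ∎

### B.2 The drift cannot cancel the spread-out part

The spread-out part of $z$ may be small compared with the drift acting on it. We isolate it by resampling only the noise that acts at scale $a$. Constants may now depend on $q$.

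**Lemma B.2.** *There is a coupling $(z,z')$ of two solutions with the same initial value, driven by the same Brownian motion after time $1$, such that $\delta=z-z'$ has the following properties.*

*(i) For each measurable set $E$ of paths, $P(z\in E)^2\le P(z\in E,\ z'\in E)$.*

*(ii) $\mathbb E|\delta(t)|_4^4\le Ce^{32t}\ell^4/d$ for all $t$.*

*(iii) Outside an event of probability $CD^{-20}$, the occurrence of $\mathcal E$ for $z$ implies*
$$|\delta(1)|^2\ge q\ell^2/4,\qquad|\delta(1)|_4^4\le D^{20}\ell^4/d. \tag{6}$$

*Proof.* Let $\phi_1(x)=ax/\sqrt{a^2+x^2}$ and $\phi_2(x)=x^2/\sqrt{a^2+x^2}$. Then $\phi_1^2+\phi_2^2=x^2$, $|\phi_1|\le a$, $|\phi_1'|\le1$ and $|\phi_2'|\le2$. Take independent Brownian motions $B,B',W$. On $[0,1]$, solve
$$dz_i=f_i(z)\,dt+\phi_1(z_i)\,dB_i+\phi_2(z_i)\,dW_i,$$
and continue with (2) afterwards. The generator is unchanged, so $z$ has the required law. Define $z'$ in the same way with $B'$ in place of $B$. Given $W$, the two paths are i.i.d., so Jensen's inequality gives (i).

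For (ii), we may mollify $f$ and pass to the limit, since only its Lipschitz constant is used. The Gaussian inequality of Maurey and Pisier (Pisier, 1986) states that
$$\mathbb E|F(B)-F(B')|^4\le3(\pi/2)^4\,\mathbb E\|\nabla_BF\|^4,$$
where $\nabla_B$ is the Malliavin derivative. Let $\mathsf J(s,t)$ be the Jacobian of the flow. The derivative of $z(t)$ with respect to $B_i$ at time $s$ is $\mathsf J(s,t)e_i\phi_1(z_i(s))$ (Nualart, 2006, Chapter 2). With $\mathsf P=\mathsf J\mathsf J^\top$, summing over the coordinates of $z(t)$ gives
$$\mathbb E|\delta(t)|_4^4\le Ca^4\int_0^{1\wedge t}\mathbb E\operatorname{Tr}\mathsf P(s,t)^2\,ds .$$

Let $E_i=e_ie_i^\top$. Then $d\mathsf J=\nabla f\,\mathsf J\,dt+\sum_iE_i\mathsf J\,dN_i$, where the $N_i$ are orthogonal martingales with $d\langle N_i\rangle\le5\,dt$. The drift of $\operatorname{Tr}\mathsf P^2$ is therefore at most
$$4\ell\operatorname{Tr}\mathsf P^2+10\sum_i\mathsf P_{ii}^2+5\sum_i\|E_i\mathsf P+\mathsf PE_i\|_F^2\le32\operatorname{Tr}\mathsf P^2 .$$
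Since $\operatorname{Tr}\mathsf P(s,s)^2=d$ and $da^4=\ell^4/d$, (ii) follows.

For (iii), Itô's formula on $[0,1]$ gives
$$d|\delta|^2\ge(-|\delta|^2+\ell^2\varrho)\,dt+dM,\qquad d\langle M\rangle\le(8a^2|\delta|^2+16|\delta|_4^4)\,dt,$$
for a martingale $M$. By (ii) and $|\delta|^2\le\sqrt d\,|\delta|_4^2$, we have $\mathbb E\langle M\rangle_1\le C\ell^4/d$. On $\mathcal E$, therefore, $|\delta(1)|^2$ is at least $q\ell^2/e$ minus a variable with second moment at most $C\ell^4/d$. Chebyshev's inequality gives the first bound in (6). Markov's inequality and (ii) give the second. ∎

From now on $b\ge1/D$, as in Theorem 3.3. Then $\alpha=D/(D-\log b)\in(1/2,2)$.

**Lemma B.3.** *There is a deterministic $T\in[D/64,2D]$ such that*
$$P\big(\mathcal E,\ R(1+T)<D^{-74}e^{((\alpha-1)/2-\ell)T}\big)\le CD^{-10}.$$

*Proof.* We show that, outside probability $CD^{-20}$, (6) implies $|\delta(1+T)|\ge2D^{-74}e^{((\alpha-1)/2-\ell)T}$. The two copies then cannot both lie in the displayed event, and Lemma B.2(i) finishes the proof.

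*Case $\ell>D^{-50}$.* Take $T=D/64$. After time $1$,
$$d|\delta|^2\ge(1-2\ell)|\delta|^2dt+2\sum_i\delta_i^2\,dW_i.$$
Hence $e^{-(1-2\ell)T}|\delta(1+T)|^2\ge|\delta(1)|^2+M$, where $\mathbb EM^2\le C\ell^4d^{-1/2}$ by Lemma B.2(ii). Outside probability $Cd^{-1/2}$, we get $|\delta(1+T)|\ge\sqrt{q/8}\,\ell e^{(1/2-\ell)T}$. This suffices because $\alpha<2$.

*Case $\ell\le D^{-50}$.* Since $g_2=\ell$ and $g_1=b$, there is $r\in[1,2]$ with $g_r=ad^{1/r}=D^{-50}$. We have $r\ge\alpha$ because $ad^{1/\alpha}=1$. Take $T=2D/r^2$ and condition on $v=\delta(1)$ satisfying (6).

By Cauchy–Schwarz, at least $q^2dD^{-20}/64$ coordinates satisfy $v_i^2\ge qa^2/8$. For each of them, independently, the Gaussian tail bound gives
$$P\big(W_i(1+T)-W_i(1)\ge rT-22\Lambda\big)\ge C^{-1}D^{-1/2}e^{-D+22r\Lambda}\ge D^{21}/d .$$
Outside probability $e^{-q^2D/64}$, one of these events occurs. Since $e^{rT/2}=d^{1/r}$, we then have
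$$|G(1,1+T)v|\ge\sqrt{q/8}\,D^{-72}e^{(r-1)T/2}.$$
Also $|v|_r\le d^{1/r-1/4}|v|_4\le D^{-45}$. Lemma A.1 gives
$$\mathbb E|\delta(1+T)-G(1,1+T)v|\le4D^{-94}e^{(r-1)T/2}.$$
By Markov's inequality, this error is less than half the main term outside probability $CD^{-22}$. ∎

### B.3 The growth rate

**Lemma B.4.** *Suppose a measurable stopping rule $\tau$, bounded above and at least $1$, satisfies $\mathbb E[\log R(\tau)-\lambda\tau]\ge0$ for every unit initial state. Then $\liminf t^{-1}\log R(t)\ge\lambda$ almost surely. Moreover, $\mathbb E\log R(t)-\lambda t$ is bounded below, uniformly in $t$ and in the unit initial state.*

*Proof.* Repeat the rule using homogeneity and the strong Markov property, obtaining times $\tau_k$. Then $\log R(\tau_k)-\lambda\tau_k$ is a submartingale. By (1), the oscillations of $\log R$ on the intervals $[\tau_k,\tau_{k+1}]$ are bounded in $L^2$. The martingale strong law gives the first claim. Optional stopping at the first $\tau_k\ge t$ gives the second. ∎

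For $\eta'\in(0,1)$, put $\varsigma=\sqrt{\eta'}/2$ and
$$\lambda=\min\Big\{\frac{\alpha-1}2-\ell-\frac{5000\Lambda}D,\ \ \frac12-\ell-\frac{\eta'}2\Big\},\qquad Y(t)=\log R(t)-\lambda t. \tag{7}$$

**Lemma B.5.** *There are $\vartheta=\vartheta(c,\eta')>0$, a stopping rule $\tau\in[1,3D]$ and an $\mathcal F_\tau$-measurable $\zeta\ge0$ such that, for every unit initial state,*
$$\mathbb E\zeta\le CD^{-4},\qquad\mathbb Ee^{-\vartheta(Y(\tau)+\zeta)}\le1 .$$

*Proof.* *Waiting phase.* Run until $|z|_\infty\ge\varsigma R$ or until time $1$. During this phase $Q\le\eta'/4$, so by (1) the process $e^{-\vartheta Y}$ is a supermartingale for $\vartheta\le1$. If time $1$ comes first, stop and set $\zeta=0$. Otherwise restart the clock and rescale to $R=1$.

*Trial.* Run for one unit of time. If $\mathcal E$ fails, stop and set $\zeta=0$. If it occurs, stop at $1+T$ and set $\zeta=(\Lambda-Y(1+T))_+$.

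Since $T\ge D/64$ and $|\lambda|\le1$, Lemma B.3 gives $P(\zeta>0)\le CD^{-10}$. Equation (1) gives $\mathbb E\zeta^2\le CD^2$. Hence $\mathbb E\zeta\le CD^{-4}$. By Lemma B.1, Cauchy–Schwarz and (1), the exponential moment for the trial is at most
$$\sqrt{1-q}\,\big(\mathbb Ee^{-2\vartheta Y(1)}\big)^{1/2}+D^{-\vartheta}\le\sqrt{1-q}\,e^{C\vartheta}+D^{-\vartheta}.$$
This is at most $1$ for small $\vartheta$ and large $d$. ∎

**Proof of Theorem 3.3.** Take $\eta'=\eta$. Jensen's inequality and Lemma B.5 give $\mathbb EY(\tau)\ge-CD^{-4}$. Lemma B.4 thus applies with the rate $\lambda-CD^{-4}\ge(\alpha-1)/2-\ell-\eta$.

For the upper bound, take $r=2$ if $\ell\ge1/D$. Otherwise choose $r\in[1,2]$ with $g_r=1/D$. In both cases $r=\alpha+o(1)$ and $g_r\le\ell+o(1)$. Lemma A.1 and Borel–Cantelli bound the growth rate along integer times by $(\alpha-1)/2+\ell+o(1)$. Equation (1) controls the oscillation between integer times. ∎

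We record a further consequence of Lemma B.5, which limits the loss on rare events. Given $1\le T_*\le D^2/2$, repeat its rule, and let $\tau_*\in[T_*,T_*+3D]$ be the first resulting time that is at least $T_*$. The sum $\zeta_*$ of the variables $\zeta$ has mean at most $CD^{-2}$. Optional stopping gives $P(Y(\tau_*)+\zeta_*<-x)\le e^{-\vartheta x}$. Consequently, for every event $E$,
$$\mathbb E\big[(\log R(\tau_*))_-\mathbf 1_E\big]\le C\sqrt{P(E)}+\lambda_-(T_*+3D)P(E)+CD^{-2}. \tag{8}$$

### B.4 One generation near the threshold

In this subsection $f(z)=Az$, where $A$ now denotes the rescaled matrix, and
$$\kappa\Lambda\ge1+\eta,\qquad b\le D^{20000}. \tag{9}$$
Let $\Phi(s,t)$ be the fundamental matrix of (2). Lemma A.1 with $1-1/r=20001\Lambda/D$ gives the crude bound
$$\mathbb E|\Phi(s,t)x|_1\le e^{C\Lambda(1+(t-s)/D)}|x|_1 . \tag{10}$$

**Lemma B.6.** *Let $\nu=c\eta/52$ and $H\le D^{1/2+\nu}$. Let $v$ be $H$-flat with $|v|_1=1$. There is an $\mathcal F_{t_1}$-measurable decomposition $\Phi(0,t_1)v=v'+v''$ such that, with probability at least $1-D^{-\nu/2}$,*
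$$|v'|_1\ge1+\eta/2,\qquad v'/|v'|_1\text{ is }(H+3w)\text{-flat},\qquad|v''|_1\le e^{-\Lambda^3}.$$

*Proof.* The length $|J|=2H+4w$ is an integer, and it is at most $6D^{1/2+\nu}$. In particular $e^{|J|}=d^{o(1)}$. Define
$$v'=\int_JG(s,t_1)Ay(s)\,ds .$$

*Step 1: the remainder.* Duhamel's formula gives
$$v''=y(t_1)+\int_0^{t_0}\Phi(s,t_1)Ay(s)\,ds+\int_J(\Phi-G)(s,t_1)Ay(s)\,ds .$$
Lemma A.2(ii) controls the first term. By (10) and Lemma A.2(i), the second has expected $\ell^1$ norm at most $e^{C\Lambda}\sqrt{\epsilon_d}$. By Lemma A.1 with $r=2$, the third has expected $\ell^1$ norm at most $2\sqrt d\,\ell^2|J|^2e^{|J|/2}=d^{-1/2+o(1)}$. Markov's inequality gives $|v''|_1\le e^{-\Lambda^3}$ outside probability $1/D$.

*Step 2: flatness.* For $r=1+\theta$ we have $g_r=be^{-\theta D/r}$, so
$$\mathbb E|v'|_r\le|J|\,b\,e^{\theta(H+2w)-\theta D/r}.$$
Use Markov's inequality with a factor $D$, together with $\theta^2(H+2w)\le1$ and $\theta w\ge\Lambda^4/4$. Outside probability $1/D$,
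$$|v'|_r^r\le e^{C\Lambda+\theta(H+2w-D)}\le e^{\theta(H+3w-D)}.$$
This proves the flatness claim once we know that $|v'|_1\ge1$.

*Step 3: decoupling.* Let $S=\{j:|y_j(t_0)|>d^{-1/2}\}$. Then $\mathbb E|S|\le\sqrt d$, so $\ell\sqrt{|S|}=o(b)$ outside probability $1/D$.

On $J$, split $y=y^{\rm out}+y^{\rm lo}+y^{\rm hi}$. Here $y^{\rm out}$ keeps the coordinates outside $S$. Among the coordinates in $S$, $y^{\rm lo}$ keeps those of current size at most $h:=D^{-1/2+2\nu}$, and $y^{\rm hi}$ keeps the others. We have
$$\mathbb E|y^{\rm out}(t)|^2\le e^{|J|}d^{-1/2}, \tag{11}$$
so the contribution of $y^{\rm out}$ to $v'$ has expected $\ell^1$ norm at most $d^{-1/4+o(1)}$.

Let $\mathcal H$ be generated by $\mathcal F_{t_0}$ and the paths $W_j$, $j\in S$. Given $\mathcal H$, the variables
$$V_i=\int_JG_i(s,t_1)\big(A(y^{\rm lo}+y^{\rm hi})(s)\big)_i\,ds,\qquad i\notin S,$$
are independent. By Minkowski's inequality, $\sum_i\mathbb E[V_i^2\mid\mathcal H]\le e^{|J|}\ell^2(\int_J|y|)^2$. Thus $\sum_i|V_i|$ differs from its conditional mean by $d^{-1/2+o(1)}$ in $L^1$. Outside probability $1/D$,
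$$|v'|_1\ge\sum_{i\notin S}\mathbb E\big[|V_i|\bigm|\mathcal H\big]-o(1). \tag{12}$$

*Step 4: cancellation.* For real numbers $x_j$, singling out one of largest modulus shows that
$$\Big|\sum_jx_j\Big|\ge\sum_j|x_j|-\sum_{j\ne j'}\sqrt{|x_jx_{j'}|}, \tag{13}$$
where the last sum is over ordered pairs. Each $y_j$ has constant sign. Therefore the part of $V_i$ coming from $y^{\rm hi}$ is
$$\sum_jA_{ij}\operatorname{sgn}(v_j)Z_{ij},\qquad Z_{ij}=\int_JG_i(s,t_1)|y_j^{\rm hi}(s)|\,ds .$$

Divide $J$ into consecutive unit intervals $J_k$, and split $Z_{ij}=\sum_kZ_{ijk}$ accordingly. Put $m_{jk}=\int_{J_k}|y_j|\mathbf 1_{|y_j|>h}\,dt$. For $k<k'$, the variable $Z_{ijk}$ contains as a factor the increment of $G_i$ across the gap between $J_k$ and $J_{k'}$. Given $\mathcal H$, this factor is independent of the pair formed by the remaining factor and $Z_{ij'k'}$. Its square root has mean $e^{-(k'-k-1)/8}$. Cauchy–Schwarz now gives, for all $k,k'$ and $i\notin S$,
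$$\mathbb E\big[\sqrt{Z_{ijk}Z_{ij'k'}}\bigm|\mathcal H\big]\le e^{(1-|k-k'|)/8}\sqrt{m_{jk}m_{j'k'}} .$$
Let $\Upsilon$ be the sum of the right side over $j\ne j'$ and all $k,k'$. We have $\sum_{i\notin S}|A_{ij}|\ge\kappa-\ell\sqrt{|S|}$ and $\sum_i\sqrt{|A_{ij}A_{ij'}|}\le b$. Hence (13) and subadditivity of the square root yield
$$\sum_{i\notin S}\mathbb E\big[|V_i|\bigm|\mathcal H\big]\ge\big(\kappa-\ell\sqrt{|S|}\big)\int_J|y^{\rm hi}|_1\,dt-b\int_J|y^{\rm lo}|\,dt-b\Upsilon. \tag{14}$$

The density of $\log G_j(0,t)$ at $s$ is at most $e^{-s}/\sqrt{2\pi t}$. Thus $P(|y_j(t)|>x)\le|v_j|/(x\sqrt{2\pi t})$ for every $x>0$. Since $t_0\ge D$ and $\mathbb E\sup_{s\le1}G_j(0,s)<\infty$, it follows that
$$P\Big(\sup_{J_k}|y_j|>x\Big)\le\frac{C|v_j|}{x\sqrt D},\qquad\mathbb E\sqrt{m_{jk}}\le\frac{C|v_j|}{\sqrt{hD}} .$$
The processes $y_j$ are independent, so $\mathbb E\Upsilon\le C|J|/(hD)\le CD^{-\nu}$. Hence $\Upsilon\le1$ outside probability $CD^{-\nu}$.

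*Step 5: the two integrals in (14).* Let $\psi_1(x)=x\mathbf 1_{h<x\le D^{-\nu}}$. Flatness gives $|v|_\infty\le h$. By Lemma A.2(iii), $\mathcal O(\psi_1)$ has mean $(1-6\nu)\Lambda$ and variance at most $4\Lambda D^{-\nu}$.

The function $\psi_1(x)$ is bounded by each of $x^{1+\theta}/h$, $x^{1-\theta}$ and $x^2/h$. By Lemma A.2(i), (ii) and (11), times outside $J$ and coordinates outside $S$ contribute at most $1/D$ to its mean. Outside probability $C\Lambda D^{-\nu}$, therefore,
$$\int_J|y^{\rm hi}|_1\,dt\ge(1-6\nu)\Lambda-2 .$$

Next put $h_0=D^{-1/2-\nu}$ and $\psi_0(x)=\min(x^2/h_0,x)\mathbf 1_{x\le h}$. Since $\sqrt s\le h_0+s/h_0$, we have $|y^{\rm lo}|\le h_0+\sum_j\psi_0(|y_j|)$. Lemma A.2(iii) gives $\mathbb E\,\mathcal O(\psi_0)\le2+6\nu\Lambda$. It also shows that, outside probability $C\Lambda h$,
$$\int_J|y^{\rm lo}|\,dt\le6\nu\Lambda+9 .$$

Combining these bounds with (12), (14) and $b\le\kappa/c$, we conclude that
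$$|v'|_1\ge\kappa\Lambda(1-13\nu/c)\ge(1+\eta)(1-\eta/4)\ge1+\eta/2 .$$
The exceptional probabilities sum to less than $D^{-\nu/2}$. ∎

### B.5 Instability up to the threshold

**Proof of Theorem 3.4.** The hypotheses give $\kappa\Lambda\ge1+\eta$ and $1/2-\ell\ge\eta/6$. In particular $b\ge1/\Lambda$. Use (7) with $\eta'=\eta/6$.

Suppose first that $b>D^{20000}$. If $\ell\ge1/D$, then $\alpha=2-o(1)$. If $\ell<1/D$, then $(\alpha-1)/2\ge10000\Lambda/D$. In either case $\lambda-CD^{-4}>0$, and Lemmas B.4 and B.5 prove the theorem.

We may therefore assume (9). In this range $\lambda\ge-C\Lambda/D$. Put $n=\lceil\Lambda^{3/2}\rceil$ and $T_*=1+nt_1$. We claim that
$$E_*:=\mathcal E\cap\Big\{\sup_{[1,T_*]}R<D\Big\}\quad\text{satisfies}\quad P(E_*)\le D^{-\nu/6}. \tag{15}$$

Use the coupling of Lemma B.2. By linearity, $\delta$ solves (2) after time $1$. When (6) holds,
$$|\delta(1)|_1\ge\frac{|\delta(1)|^3}{|\delta(1)|_4^2}\ge(q/4)^{3/2}bD^{-10}\ge D^{-11},\qquad\sqrt d\,|\delta(1)|\le D^5b .$$
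By (4), $\delta(1)/|\delta(1)|_1$ is $2w$-flat.

Apply Lemma B.6 $n$ times in succession, each time to the normalized main part $v'$ of the previous step. This is allowed because $(3n+2)w\le D^{1/2+\nu}$. Outside probability $nD^{-\nu/2}$, the $\ell^1$ norms of the unnormalized main parts increase, and the last of them satisfies $m_n\ge(1+\eta/2)^nD^{-11}$.

Each remainder has norm at most $e^{-\Lambda^3}m_n$ when it is created. By (10) and Markov's inequality, outside probability $1/D$ it grows by a factor at most $e^{C\Lambda^{5/2}}$ between then and $T_*$. The remainders thus total at most $m_n/2$, and
$$|\delta(T_*)|_1\ge\tfrac12(1+\eta/2)^nD^{-11}. \tag{16}$$
The right side exceeds every fixed power of $D$.

Now let $\tau'$ be the first time $t\ge1$ with $|\delta(t)|\ge2D$. By (3), $|\delta(t)|_1$ is dominated by a nonnegative process equal to $|\delta(1)|_1+\int_1^t|A\delta|_1\,ds$ plus a local martingale. Hence
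$$\mathbb E|\delta(T_*\wedge\tau')|_1\le\mathbb E|\delta(1)|_1+2bDT_*\le D^C .$$
So (16) and $\tau'>T_*$ hold together with probability at most $1/D$. If both copies lie in $E_*$, then $\tau'>T_*$. Both copies therefore lie in $E_*$ with probability at most $D^{-\nu/3}$, and Lemma B.2(i) proves (15).

We finish with a new stopping rule. Use the waiting phase of Lemma B.5, during which $\log R(t)-D^{-2}t$ is a submartingale. In the trial, stop at time $1$ if $\mathcal E$ fails. If it occurs, stop at the first time in $[1,T_*]$ with $R\ge D$. If there is no such time, stop at $\tau_*$. By Lemma B.1, (8) and (15), the trial satisfies
$$\mathbb E\log R(\tau)\ge-C+(q-o(1))\Lambda-C\Lambda^{5/2}D^{-\nu/6}\ge1\ge D^{-2}\mathbb E\tau .$$
Lemma B.4 applies with the rate $D^{-2}>0$. ∎

**Proof of Corollary 3.5.** By the preceding proof and Lemma B.4, there is $T$ with $\mathbb E\log|\Phi(0,T)v|\ge3$ for all unit $v$.

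The process $z^x/|x|$ has drift $f(|x|\,\cdot)/|x|$. As $x\to0$, these drifts converge locally uniformly to $A$, with a common Lipschitz constant. By Gronwall's inequality, $(z^x(T)-\Phi(0,T)x)/|x|\to0$ in $L^2$. By (1), the logarithms of $|z^x(T)|/|x|$ and $|\Phi(0,T)x|/|x|$ are bounded in $L^2$. It follows that $\mathbb E\log|z^x(T)|\ge\log|x|+2$ for all small $x\ne0$.

Let $V(x)=(\log|x|)_-$. Since $\mathbb E(\log|z^x(T)|)_+\le\mathbb E|z^x(T)|\to0$, there is $r_0\in(0,1)$ such that $\mathbb EV(z^x(T))\le V(x)-1$ for $0<|x|\le r_0$. By (1), there is $C_0$ such that $\mathbb EV(z^x(T))\le V(x)+C_0$ for all $x\neq0$. Iterating,
$$0\le V(x)-n+(C_0+1)\sum_{k<n}P\big(|z^x(kT)|>r_0\big).$$
Thus $\limsup_t\mathbb EF(z^x(t))\ge r_0/(C_0+1)$ for every $x\ne0$, whereas $z^0\equiv0$. ∎

## Appendix C. Proofs for Section 3.3

We use two standard inequalities (Revuz and Yor, 1999, Chapter IV). Let $0<p<1$. Lenglart's inequality concerns continuous adapted processes $Z,\mathsf A\ge0$ starting at $0$, with $\mathsf A$ increasing. If $\mathbb EZ_\tau\le\mathbb E\mathsf A_\tau$ for all bounded stopping times, then $\mathbb E\sup Z^p\le\frac{2-p}{1-p}\mathbb E\mathsf A_\infty^p$. The Burkholder–Davis–Gundy inequality gives $\mathbb E\sup|M|^p\le C\,\mathbb E\langle M\rangle_\infty^{p/2}$ for continuous local martingales starting at $0$.

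**Proof of Theorem 3.6.** By Jensen's inequality, we may increase $p$ until
$$\varkappa:=9^{1-p}(1+\eta/3)^{-p}<1 .$$
We may assume that the right side of the claim is finite and that $\tilde X=X$ after time $T$. In this proof put $\kappa=\kappa_++\eta b/2$. The hypothesis and $\kappa_+\le b$ give
$$\kappa\Lambda\le(1+\eta/3)^{-1},\qquad b\le1/(\eta\Lambda).$$

Define the norm
$$N(x)=\inf\{\kappa|x'|_1+b|x''|:\ x=x'+x''\}.$$
It is nondecreasing in each $|x_j|$, and $\eta b|x|/2\le N(x)\le b|x|$. Let $\delta=z-\tilde z$, let $u$ be its drift, and put
$$U=N(\delta)+\sqrt d\,L_X\sigma^{-2}|X-\tilde X| .$$
Applying the two Lipschitz bounds to the two parts of a decomposition of $\delta$ gives
$$|u|_1\le U,\qquad|u|\le\frac{2U}{\eta\sqrt d}. \tag{17}$$
Finally, let $I_k=[kw,(k+1)w]$, $\omega=e^{w/D^2}$ and $[v]=\max(|v|_1,\ e^{-w}\sqrt d\,|v|)$.

*Step 1: the response to a fixed vector.* We claim that
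$$\sum_{m\ge0}\omega^{m+1}\,\mathbb E\Big(\int_{I_m}N(G(0,t)v)\,dt\Big)^p\le(\varkappa+o(1))[v]^p. \tag{18}$$
Take $[v]=1$. By (4), $v$ is $2w$-flat, so $|J|=8w$.

By Lemma A.2(i), the blocks contained in $[0,t_0]$ contribute at most $CD(bw\sqrt{\epsilon_d})^p=o(1)$. For a block contained in $[t_1,\infty)$, conditional Jensen and Lemma A.2(ii) bound the expectation by
$$(bw)^p\,\mathbb E|y(mw)|_1^p\le\big(bw\,\epsilon_d\,e^{-\theta(mw-t_1)/4}\big)^p .$$
Since $p\theta/4\ge2D^{-2}$, these blocks also contribute $o(1)$.

At most nine blocks remain, and their weights are $1+o(1)$. Let $I$ be their union. By concavity, their contribution is at most $(1+o(1))\,9^{1-p}\,\mathbb E(\int_IN(y)\,dt)^p$. With $h_0=1/(9w)$,
$$N(y)\le b\Big(h_0+\sum_j\frac{y_j^2}{h_0}\mathbf 1_{|y_j|\le h_0}\Big)+\kappa\sum_j|y_j|\mathbf 1_{h_0<|y_j|\le1}+\kappa\sum_j|y_j|\mathbf 1_{|y_j|>1}.$$
By Lemma A.2(iii), the integrals over $I$ of the first two terms have total mean at most
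$$3b+2\kappa\log(9w)\le(1+\eta/3)^{-1}+o(1).$$
For the third term, $|y_j|$ reaches $1$ with probability at most $|v_j|$. Also
$$\mathbb E\Big(\int_0^\infty G_j(0,t)\,dt\Big)^p\le\sum_{k\ge0}e^{-p(1-p)k/2}\le C .$$
By the strong Markov property and subadditivity of $x^p$, the integral of the third term has $p$-th moment at most $C\kappa^p=o(1)$. This proves (18).

*Step 2: the vector produced by one block.* Let $M_k=\int_{I_k}U\,dt$, which has finite mean by (3) and Gronwall's inequality. With $\bar u=(|u_j|)_j$, put
$$v^k(t)=\int_{kw}^tG(s,t)\bar u(s)\,ds\quad(t\in I_k),\qquad\hat v^k=v^k((k+1)w).$$
By Itô's formula, $e^{-(t-kw)/2}|v^k(t)|$ is dominated, in Lenglart's sense, by $\int_{kw}^t|u|\,ds$. With (17), this gives
$$\mathbb E\sup_{I_k}|v^k|^p\le C\big(e^{w/2}/\sqrt d\big)^p\,\mathbb EM_k^p. \tag{19}$$
The entries of $v^k$ are nonnegative. Hence $|v^k(t)|_1$ equals $\int_{kw}^t|u|_1\,ds$ plus a local martingale with quadratic variation $\int_{kw}^t|v^k|^2ds$. The Burkholder–Davis–Gundy inequality, (17) and (19) now give
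$$\mathbb E[\hat v^k]^p\le\Big(1+C\big(\sqrt w\,e^{w/2}/\sqrt d\big)^p+Ce^{-pw/2}\Big)\mathbb EM_k^p=(1+o(1))\,\mathbb EM_k^p. \tag{20}$$

*Step 3: renewal.* For $t\in I_k$, equation (3) gives
$$|\delta_j(t)|\le G_j(0,t)|\delta_j(0)|+\sum_{k'<k}G_j((k'+1)w,t)\,\hat v_j^{k'}+v_j^k(t). \tag{21}$$
Put
$$\Sigma_n=\sum_{k\le n}\omega^k\,\mathbb EM_k^p,\qquad\Delta_k=\sqrt d\,L_X\sigma^{-2}\int_{I_k}|X-\tilde X|\,dt .$$
Apply $N$ to (21), integrate over $I_k$, take $p$-th moments and sum with weights $\omega^k$. For each $k'$, use (18) conditionally on $\mathcal F_{(k'+1)w}$, and then (20). By (19), the terms $v^k(t)$ contribute $o(1)\Sigma_n$. We obtain
$$\Sigma_n\le(\varkappa+o(1))\Sigma_n+\mathbb E[\delta(0)]^p+\sum_{k\le n}\omega^k\,\mathbb E\Delta_k^p .$$
Since $\varkappa<1$, the first term on the right can be absorbed into the left.

Let $T\in I_n$, with $T$ measured in rescaled time. For a fixed vector $v$,
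$$\mathbb E|G(s,T)v|^p\le d\,e^{-p(1-p)(T-s)/2}|v|_1^p,$$
and $p(1-p)/2\ge D^{-2}$. Thus (19)–(21) give
$$\mathbb E|\delta(T)|^p\le Cd\,\omega^{-n}\big(\mathbb E[\delta(0)]^p+\Sigma_n\big)\le Cd\Big(\omega^{-n}\mathbb E[\delta(0)]^p+\sum_{k\le n}\omega^{k-n}\mathbb E\Delta_k^p\Big).$$
By the Jensen and Hölder inequalities, the last sum is at most
$$(1-\omega^{-1})^{p-1}\Big(\sum_{k\le n}\omega^{k-n}\,\mathbb E\Delta_k\Big)^p .$$
Also $\omega^{-n}\mathbb E[\delta(0)]^p\le(\omega^{-n}\sqrt d\,\mathbb E|\delta(0)|)^p$. Undoing the time change proves the theorem. ∎

**Proof of Corollary 3.7.** Let $\sigma^2\ge(1+\eta)L\sqrt d\log\log d$. Theorem 3.6 with $K_+=L\sqrt d$ shows that $\mathbb E|\delta(t)|^p$ decays exponentially for any two initial points. Borel–Cantelli and (1) give $\delta(t)\to0$ almost surely. This is the upper bound.

For the lower bound, a Hadamard matrix $\mathsf H$ of order $d'$ exists whenever $d'-1$ is a prime congruent to $3$ modulo $4$ (Paley, 1933). By the prime number theorem in arithmetic progressions, we can choose such a $d'\le d$ with $d'=(1-o(1))d$. The matrix $A=L\mathsf H/\sqrt{d'}$ has operator norm $L$ and $K_-=L\sqrt{d'}$. Extend it by zero to $\mathbb R^d$. The first $d'$ coordinates evolve autonomously, and Theorem 3.4 shows that they diverge at $\sigma^2=(1-\eta)L\sqrt{d'}\log\log d'$. Since $\eta$ is arbitrary, the two bounds match. ∎
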